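\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eop}{\rule{2mm}{3mm}}

\begin{document}

\title{\textbf{A Quadratic Lower Bound for URV Refinement of Integer Matrices}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu proved that URV refinement finds the smallest singular value of a
triangular matrix under a weaker hypothesis than that of Mathias and Stewart.
We determine how long this can take for integer matrices, in exact arithmetic.
Fix $g>1$, and consider integer matrices of order $n$ and norm at most $H$
that satisfy Wu's hypothesis and have $\sigma_{n-1}/\sigma_n\ge g$. As
$n,H\to\infty$, the worst-case number of steps before the estimate is nearer
to $\sigma_n$ than to $\sigma_{n-1}$ lies between $1/2-o(1)$ and $1+o(1)$
times $n^2\log_gH$. Under the hypothesis of Mathias and Stewart this number
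is bounded in terms of $g$ alone. The slow matrices are banded, with condition
number close to $g$, and two superdiagonals suffice for the quadratic order.
For fixed $g$ sufficiently close to $1$, the quadratic delay survives an
initial column pivoting, and the worst case for entries $0,\pm1$ has exact
order $n^2\log n$.
\end{abstract}

\bigskip
\textbf{1. Introduction.}

URV refinement was introduced by Stewart \cite{Stew1} as part of a method for
tracking subspaces. It starts from a real nonsingular upper triangular matrix
of order $n\ge2$,
\begin{equation}\label{part}
 R=R^{(0)}=\begin{bmatrix} S&h\\ 0&e^{(0)}\end{bmatrix},
\end{equation}
where $e^{(0)}$ is a scalar. An odd step multiplies on the right by an
orthogonal matrix so as to clear the last column above the diagonal. An even
step multiplies on the left so as to clear the last row to the left of the
diagonal. We write $R^{(l)}$ for the matrix after $l$ steps and $e^{(l)}$ for
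its $(n,n)$ entry, with signs chosen so that $e^{(l)}>0$. All arithmetic is
exact.

Let $R=U\Sigma V^T$ be a singular value decomposition, with
$\sigma_1\ge\cdots\ge\sigma_n$, $U=[u_{ij}]$ and $V=[v_{ij}]$. Put
$G=\sigma_{n-1}/\sigma_n$ and $\kappa=\sigma_1/\sigma_n$. Norms are 2-norms,
and $\e_j$ is the $j$th coordinate vector.

Chandrasekaran and Ipsen \cite{ChIp} related the refinement to the unshifted
QR algorithm. Mathias and Stewart \cite{MaSt} proved that
$e^{(l)}\to\sigma_n$ when $\sigma_{\min}(S)>e^{(0)}$. Wu \cite{Wu} relaxed this
hypothesis as follows.

\begin{theorem}[Wu]\label{thmWu}
If
\begin{equation}\label{W}
 \sigma_{\min}(S)>\sigma_n,
\end{equation}
then $\sigma_n$ is simple, $v_{nn}\ne0$, and the sequence $e^{(l)}$ is
nonincreasing with limit $\sigma_n$.
\end{theorem}

Conversely, (\ref{W}) holds if $\sigma_n$ is simple and $v_{nn}\neq0$.
Indeed, a unit vector $x$ with $\|Sx\|=\sigma_n$, extended by a zero, would be
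a right singular vector of $R$ for $\sigma_n$.

Theorem \ref{thmWu} gives no bound on the number of steps, and we ask what
bound could be added to it. Define
\begin{equation}\label{defL}
 L(R)=\min\{\,l\ge0:\ e^{(l)}<(\sigma_n+\sigma_{n-1})/2\,\},
\end{equation}
the first step at which the estimate is nearer to $\sigma_n$ than to any other
singular value. Under the hypothesis of Mathias and Stewart,
$L(R)\le2+\log_G3$ (see the Remark in Section 2). Under (\ref{W}), $L(R)$ is
unbounded even for $n=2$, since $h$ can be arbitrarily small. The question
therefore concerns data of limited length, and after scaling we take the
entries to be integers. We call $R$ \emph{admissible} if it is a nonsingular
upper triangular integer matrix satisfying (\ref{W}).

The familiar source of a small $v_{nn}$ is geometric decay along a tridiagonal
or bidiagonal matrix, as in the examples of Wilkinson \cite{Wilk} and of
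Parlett and Lu \cite{PaLu}. For integer entries of size $H$, such decay gives
nothing smaller than $H^{-O(n)}$, and hence, for a fixed gap, a delay at most
linear in $n$. We know of no earlier example with a longer delay. A quadratic
exponent is known for a different quantity: Abrams, Landau, Pommersheim and
Srivastava \cite{ALPS} used polynomials of Mignotte \cite{Mig} to construct
nonsymmetric integer matrices with two eigenvalues $H^{-\Omega(n^2)}$ apart.
In our problem the matrix $R^TR$ is symmetric, and the eigenvalue of interest
is extreme and well separated.

We show that the worst-case delay is quadratic in $n$. The simplest examples
have the form
\begin{equation}\label{Rt}
R_t=\begin{bmatrix}
3t&-4\\
&5t&-4\\
&&5t&-4\\
&&&5t&3&2\\
&&&&6t+6&3t+5\\
&&&&&5t&3&2\\
&&&&&&6t+6&3t+5\\
&&&&&&&5t
\end{bmatrix}.
\end{equation}
In order $n$, the pair of rows $(5t,3,2)$, $(6t+6,3t+5)$ occurs
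$\lfloor n/4\rfloor$ times, and the row $(5t,-4)$ is repeated to fill the
remaining space. For $n=t=100$ this matrix is admissible, its entries have at
most three digits, $\kappa<2.6$, and $G\ge4/3$. Yet Lemmas \ref{lemL} and
\ref{lemRt} below give
\[
 0<|v_{nn}|<10^{-4424},\qquad L(R_t)>10\,000 .
\]

The bidiagonal part of (\ref{Rt}) places $\sigma_n^2$ exponentially close to
$9(t^2-1)$. In each later pair of rows, two couplings cancel exactly at that
value, so each pair multiplies the singular vector by an exponentially small
factor. Such a cancellation is known in circuit theory as a transmission zero.
Raising an exponentially small number to a power proportional to $n$ is also
the idea behind Mignotte's polynomials.

\bigskip
\textbf{2. Worst-Case Analysis.}

Our main result is Part 2 of the next theorem. Part 1 follows from a routine
integrality argument and shows how little room is left.

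\begin{theorem}\label{main}
\leavevmode
\begin{enumerate}
\item Every admissible $R$ of order $n$ satisfies
\[
 |v_{nn}|\ge\|R\|^{-n(n-1)},\qquad
 L(R)\le 2+\log_G2+n(n-1)\log_G\|R\| .
\]
\item Let $g>1$, let $0<\varepsilon<1/4$, and let $p\ge1$ be an integer. Put
$\theta=\frac{p}{2(p+1)}-\varepsilon$. If $n$ and $H$ exceed a constant
depending only on $g,\varepsilon,p$, then there is an admissible $R$ of order
$n$, with $p+1$ superdiagonals, such that $\|R\|\le H$,
$g\le G\le\kappa\le g+\varepsilon$, and
\[
 |v_{nn}|\le H^{-\theta n^2},\qquad L(R)\ge\theta n^2\log_gH .
\]
\end{enumerate}
\end{theorem}

Two superdiagonals give any constant $\theta<1/4$, and wider bands give any
$\theta<1/2$. The proof rests on two lemmas. The first is the usual analysis
of inverse iteration, written in the variables of \cite{Wu}.

\begin{lemma}\label{lemL}
If (\ref{W}) holds, then $|u_{nn}|=(e^{(0)}/\sigma_n)|v_{nn}|\ge|v_{nn}|$, and
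$L=L(R)$ satisfies
\[
 L\le2+\log_G\frac{2}{|u_{nn}|},\qquad
 \Bigl(\frac{e^{(1)}}{\sigma_n}\Bigr)^{L}\ge\frac1{2|u_{nn}|},\qquad
 \kappa^{L+1}\ge\frac1{2|v_{nn}|}.
\]
\end{lemma}
\textbf{Proof.}
Odd steps change only the right singular vector matrix, and even steps change
only the left one. Let $q^{(l)}$ be the last row of the matrix changed at step
$l$. Let $q^{(-1)}$ and $q^{(0)}$ be the last rows of $V$ and $U$. The last
column (for odd $l$) or last row (for even $l$) of $R^{(l)}$ has $e^{(l)}$ as
its only nonzero entry. Therefore
\begin{equation}\label{rec}
 \sigma_iq_i^{(l)}=e^{(l)}q_i^{(l-1)},\qquad
 (e^{(l)})^2=\sum_i\sigma_i^2(q_i^{(l)})^2\qquad(l\ge0),
\end{equation}
where the second identity follows from the first by taking norms. The case
$l=0$ gives the relation between $u_{nn}$ and $v_{nn}$. Also
$q_i^{(l)}=u_{ni}\,e^{(1)}\cdots e^{(l)}/\sigma_i^l$.

Put $x_i=\sigma_i^2/\sigma_n^2$ and $l=1+\lceil\log_G(2/|u_{nn}|)\rceil$.
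Since $|q_n^{(l)}|\le1$,
\[
 (e^{(l)})^2-\sigma_n^2
 \le\sum_{i<n}(\sigma_i^2-\sigma_n^2)\Bigl(\frac{q_i^{(l)}}{q_n^{(l)}}\Bigr)^2
 =\frac{\sigma_n^2}{u_{nn}^2}\sum_{i<n}u_{ni}^2(x_i-1)x_i^{-l}.
\]
The function $(x-1)x^{-l}$ decreases for $x\ge l/(l-1)$, and for $i<n$ we have
$x_i\ge G^2\ge4^{1/(l-1)}\ge l/(l-1)$. Hence
\[
 (e^{(l)})^2-\sigma_n^2\le\frac{\sigma_{n-1}^2-\sigma_n^2}{G^{2l}u_{nn}^2}
 <\frac{\sigma_{n-1}^2-\sigma_n^2}{4}
 \le\Bigl(\frac{\sigma_n+\sigma_{n-1}}2\Bigr)^2-\sigma_n^2 ,
\]
and $L\le l$.

If $|q_n^{(L)}|\le1/2$, then (\ref{rec}) gives
$(e^{(L)})^2\ge(\sigma_n^2+\sigma_{n-1}^2)/2$, contrary to (\ref{defL}). By the
monotonicity of $e^{(l)}$, it follows that
$1/2<|q_n^{(L)}|\le|u_{nn}|(e^{(1)}/\sigma_n)^L$. This is the second
inequality. The third follows because $e^{(1)}\le e^{(0)}\le\sigma_1$. \eop

\medskip
\noindent\textbf{Note.}
By (\ref{rec}), the sequence $e^{(l)}$ depends only on $\Sigma$ and the last
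row of $V$, and its limit is the least $\sigma_i$ with $v_{ni}\neq0$. Wu asked
whether $v_{nn}\ne0$ is necessary for convergence to $\sigma_n$. When
$\sigma_n$ is simple, this standard fact shows that it is.

\medskip
We now describe the family that contains (\ref{Rt}). Let $m\ge3$ and
$k,p\ge1$ be integers, and let $n=m+1+k(p+1)$. Write a vector of length $n$ as
\[
 (x_0,x_1,\ldots,x_m,\;y_1,x_{m+1},\;\ldots,\;y_k,x_{m+k}),
 \qquad x_j\in\mathbb R,\quad y_j\in\mathbb R^p .
\]
Take real numbers $0<\alpha<a$, $a'>0$, $\beta>0$ and $c\ne0$, vectors
$b,f\in\mathbb R^p$, and a positive diagonal matrix
$D=\mathrm{diag}(d_1,\ldots,d_p)$. Let $R$ map the vector above to the vector
whose components are, in order,
\begin{equation}\label{family}
\begin{array}{ll}
 \alpha x_0-\beta x_1,&\\[2pt]
 ax_j-\beta x_{j+1}&(1\le j<m),\\[2pt]
 ax_{m+j-1}+b^Ty_j+cx_{m+j},\quad Dy_j+fx_{m+j}\quad&(1\le j\le k),\\[2pt]
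 a'x_{m+k}.&
\end{array}
\end{equation}
Then $R$ is upper triangular with $p+1$ superdiagonals. Let $T$ be $R$ without
its first row and column, and put
\begin{equation}\label{zl}
 z=\frac{a\beta}{a^2-\alpha^2},\qquad
 \lambda_0=(a-\beta z)\Bigl(a-\frac\beta z\Bigr)
          =\alpha^2\Bigl(1-\frac{\beta z}{a}\Bigr).
\end{equation}

\begin{lemma}\label{key}
Suppose that, for some $\Delta>0$ and $K\ge1$,
\begin{enumerate}
\item[(a)] $\sigma_{\min}(T)^2\ge\alpha^2+\Delta$, $\|R\|^2\le K\Delta$, and
 $z\le1/(4K)$;
\item[(b)] $c-b^T(D^2-xI)^{-1}Df=c\,(\lambda_0-x)^p/\det(D^2-xI)$ identically
 in $x$;
\item[(c)] $b^T(D^2-\lambda_0I)^{-1}b\ne\beta z/(a-\beta z)$.
\end{enumerate}
Then $\sigma_n^2\le\alpha^2$, $\sigma_{n-1}^2\ge\alpha^2+\Delta$, and
\[
 0<|v_{nn}|\le z^{(2m-5)pk}.
\]
In particular, $R$ satisfies (\ref{W}).
\end{lemma}
\textbf{Proof.}
Let $A=R^TR$ and $\lambda=\sigma_n^2$. The first diagonal entry of $A$ is
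$\alpha^2$, so $\lambda\le\alpha^2$. Deleting the first row and column of $A$
leaves
\begin{equation}\label{Aprime}
 A'=T^TT+\beta^2\e_1\e_1^T\succeq(\alpha^2+\Delta)I .
\end{equation}
By interlacing, $\sigma_{n-1}^2\ge\alpha^2+\Delta$. Since
$\beta z/a=z^2(1-\alpha^2/a^2)<1$, we also have $0<\lambda_0<\alpha^2$.

\smallskip
\noindent\emph{Step 1: $\lambda$ is close to $\lambda_0$.}
Let $w$ be the vector with $x_0=a/\alpha$, with $x_j=z^j$ for $1\le j\le m$,
and with all other components zero. The first $m$ components of $Rw$ are
$(a-\beta z)z^j$, $0\le j<m$. By (\ref{zl}), the residual
$r=(A-\lambda_0I)w$ therefore vanishes in the positions $x_0,\ldots,x_{m-1}$.
Its other components involve only the entries $z^{m-1}$ and $z^m$ of $w$. Thus
\[
 \|r\|\le2K\Delta z^{m-1}\le\tfrac12\Delta z^{m-2},\qquad
 |w^Tr|\le z^m\|r\|\le\tfrac12\Delta z^{2m-2}.
\]
Let $\xi_i$ be the coordinates of $w$ in the basis of right singular vectors.
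For $i<n$ we have $\sigma_i^2-\lambda_0\ge\Delta$, so
\[
 \sum_{i<n}\xi_i^2\le\frac{\|r\|^2}{\Delta^2}\le\frac14,\qquad
 0\le\sum_{i<n}(\sigma_i^2-\lambda_0)\xi_i^2\le\frac{\|r\|^2}{\Delta}
 \le\frac14\Delta z^{2m-4}.
\]
As $\|w\|\ge1$, we get $\xi_n^2\ge3/4$. The identity
$w^Tr=\sum_i(\sigma_i^2-\lambda_0)\xi_i^2$ now gives
\begin{equation}\label{close}
 |\lambda-\lambda_0|\le\Delta z^{2m-4}.
\end{equation}

\smallskip
\noindent\emph{Step 2: elimination of the $y_j$.}
Each $d_i$ is a diagonal entry of the triangular matrix $T$, so
$d_i\ge\sigma_{\min}(T)$ and $F=D^2-\lambda I\succeq\Delta I$. Put
$B=b^TF^{-1}b\ge0$. In $A-\lambda I$, the diagonal block belonging to $y_j$ is
$F+bb^T$. This block is coupled only to $x_{m+j-1}$, through $ab$, and to
$x_{m+j}$, through $cb+Df$. These two variables are coupled to each other
through $ac$.

Eliminating all the $y_j$ leaves a symmetric tridiagonal Schur complement $M$,
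indexed by $0,\ldots,m+k$. Its first $m$ off-diagonal entries are
$-\alpha\beta,-a\beta,\ldots,-a\beta$. Since
$b^T(F+bb^T)^{-1}=b^TF^{-1}/(1+B)$, each of the other $k$ equals
\[
 \mu=ac-a\,\frac{cB+b^TF^{-1}Df}{1+B}
    =\frac{ac}{1+B}\cdot\frac{(\lambda_0-\lambda)^p}{\det F},
\]
by (b). From $a|c|\le\|R\|^2\le K\Delta$ and (\ref{close}) we obtain
\begin{equation}\label{mu}
 |\mu|\le K\Delta z^{(2m-4)p}\le\Delta z^{(2m-5)p}.
\end{equation}

\smallskip
\noindent\emph{Step 3: decay of the singular vector.}
Let $x=(x_0,\ldots,x_{m+k})^T$ consist of the corresponding components of the
last column of $V$. Then $Mx=0$ and $x_{m+k}=v_{nn}$. Also $x\ne0$, because
the $y_j$ are linear functions of $x$.

For $j\ge1$, let $M_j$ be the principal submatrix of $M$ on the indices
$j,\ldots,m+k$. The matrix $M_1$ is a Schur complement of
$A'-\lambda I\succeq\Delta I$. Hence $M_j\succeq\Delta I$ for every $j\ge1$.
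Solving rows $j,\ldots,m+k$ of $Mx=0$ gives
\begin{equation}\label{ratio}
 x_j=-(\e_1^TM_j^{-1}\e_1)\,M_{j,j-1}\,x_{j-1},\qquad
 0<\e_1^TM_j^{-1}\e_1\le1/\Delta .
\end{equation}
It follows that $x_0\ne0$ and that $|v_{nn}|\le(|\mu|/\Delta)^k|x_m|$. With
(\ref{mu}), this is the stated upper bound.

\smallskip
\noindent\emph{Step 4: $v_{nn}\ne0$.}
By (\ref{ratio}), it is enough to show that $\mu\ne0$. Suppose that $\mu=0$,
so that $\lambda=\lambda_0$. The first $m$ rows of $A-\lambda_0I$ annihilate
both $w$ and the singular vector, and they determine $x_1,\ldots,x_m$ from
$x_0$. Hence $x_m=zx_{m-1}\neq0$. Row $m$ of $Mx=0$ then reads
\[
 -\frac{a\beta}{z}+\beta^2+a^2-\lambda_0-\frac{a^2B}{1+B}=0 .
\]
By (\ref{zl}), the first four terms add up to $a\beta z$. So
$B=\beta z/(a-\beta z)$, which contradicts (c). \eop

\medskip
\noindent\textbf{Proof of Theorem \ref{main}.}

\noindent Part 1.
Let $\lambda_1,\ldots,\lambda_r$ be the distinct eigenvalues of $A=R^TR$ whose
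eigenspaces are not orthogonal to $\e_n$. Let $w_i\in(0,1]$ be the squared
norms of the projections of $\e_n$ on these eigenspaces. By Theorem
\ref{thmWu}, one of the $w_i$ is $v_{nn}^2$. The Vandermonde factorization of
the moment matrix gives
\[
 \det\bigl[\e_n^TA^{i+j}\e_n\bigr]_{i,j=0}^{r-1}
 =\prod_iw_i\prod_{i<j}(\lambda_i-\lambda_j)^2 .
\]
The left side is an integer and the right side is positive. Since
$|\lambda_i-\lambda_j|\le\|R\|^2$ and $\|R\|\ge1$, we get
$1\le v_{nn}^2\|R\|^{2n(n-1)}$. Lemma \ref{lemL} gives the bound on $L(R)$.

\smallskip
\noindent Part 2.
Choose $g'\in(g,g+\varepsilon)$ with $\ln g/\ln g'\ge1-\varepsilon$. Rational
points are dense on the unit circle, so there are positive integers
$\alpha_0,\beta,a_0$ with
\[
 \alpha_0^2+\beta^2=a_0^2,\qquad g<a_0/\alpha_0<g' .
\]
Fix $0<\delta<\alpha_0$ with $(a_0-\delta)/\alpha_0\ge g$ and
$(a_0+\delta)/(\alpha_0-\delta)\le g'$. Let $t,s$ be positive integers with
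$t^2-2s^2=1$, and put $\alpha=\alpha_0t$ and $a=a'=a_0t$. Then
\[
 z=\frac{a_0}{\beta t},\qquad \frac{\beta z}{a-\beta z}=\frac1{t^2-1},\qquad
 \lambda_0=\alpha_0^2(t^2-1)=2\alpha_0^2s^2 .
\]
Take distinct rationals $\hat d_1,\ldots,\hat d_p>\sqrt2\,\alpha_0$. Define
rationals $\rho_i$ by the partial fraction expansion
\[
 \prod_{i=1}^p\frac{2\alpha_0^2-x}{\hat d_i^{\,2}-x}
 =1-\sum_{i=1}^p\frac{\rho_i}{\hat d_i^{\,2}-x}.
\]
For a rational $\eta>0$, set
\[
 d_i=s\hat d_i,\qquad b_i=s\eta,\qquad c=s\eta^2,\qquad
 f_i=s\eta\rho_i/\hat d_i .
\]
Replacing $x$ by $x/s^2$ in the expansion proves condition (b) of Lemma
\ref{key}. The left side of (c) is the positive constant
$\eta^2\sum_i(\hat d_i^{\,2}-2\alpha_0^2)^{-1}$, so (c) holds for large $t$.

Now fix the $\hat d_i$ close to $\sqrt2\,a_0$, and then fix $\eta$ small. The
matrix $R$ has at most $p+2$ nonzero diagonals, and $s/t\to1/\sqrt2$. These
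choices can therefore be made so that
\[
 \|R/t-\mathrm{diag}(\alpha_0,a_0,\ldots,a_0)\|\le\delta
\]
for all large $t$, uniformly in $m$ and $k$. Then
$\sigma_{\min}(T)\ge(a_0-\delta)t$, $\|R\|\le(a_0+\delta)t$ and
$\sigma_n\ge(\alpha_0-\delta)t$. So (a) holds for large $t$, with
$\Delta=((a_0-\delta)^2-\alpha_0^2)t^2$ and a constant $K$. Lemma \ref{key}
applies, and $g\le G\le\kappa\le g'$.

The entries of $R$ are integers as soon as $s$ is divisible by a certain fixed
positive integer $J$. Pell's equation $t^2-2J^2y^2=1$ has an infinite
increasing sequence of solutions in which consecutive values of $t$ have
bounded ratio. Choose the largest of these $t$ with $(a_0+\delta)t\le H$, and
let $s=Jy$. Then $R$ is admissible, $\|R\|\le H$, and $z=O(1/H)$.

Finally, take $k=\lfloor n/(2p+2)\rfloor$ and $m=n-1-k(p+1)$, so that
$2m-5\ge n-7$. Lemma \ref{key} gives
\[
 \ln\frac1{|v_{nn}|}\ge\Bigl(\frac{p}{2(p+1)}-o(1)\Bigr)n^2\ln H
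 \qquad\text{as }\min(n,H)\to\infty .
\]
By Lemma \ref{lemL}, $L(R)+1\ge\ln(1/(2|v_{nn}|))/\ln g'$. Both assertions
follow from these two inequalities and the choice of $g'$. \eop

\medskip
Theorem \ref{main} requires $H$ to be large. Also, if only the entries are
bounded by $H$, the norm can be of order $nH$, and Part 1 leaves room for a
further factor $\log n$. The next theorem shows that this factor does occur.

\begin{theorem}\label{entries}
There are absolute constants $c_1,C_1>0$ with the following property. Let
$n\ge C_1$, $H\ge1$, and $(nH)^{-1/2}\le\gamma\le c_1$. Among the admissible
matrices of order $n$ with $|r_{ij}|\le H$ and $G\ge1+\gamma$,
\[
 c_1\,\frac{n^2\ln(nH)}{\gamma}\le\max L(R)\le C_1\,\frac{n^2\ln(nH)}{\gamma}.
\]
The lower bound is met by a matrix with unit diagonal.
\end{theorem}

The proof uses the matrices (\ref{Rt}), whose entries are polynomials in $t$.

\begin{lemma}\label{lemRt}
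Let $R_t$ be the matrix (\ref{Rt}) of order $N\ge50$, with $t\ge90$. Its
singular values satisfy
\[
 2.9t\le\sigma_N\le3t,\qquad 4t\le\sigma_{N-1}\le\sigma_1\le7.4t ,
\]
and
\[
 0<|v_{NN}|\le\Bigl(\frac5{4t}\Bigr)^{(N-7)\lfloor N/4\rfloor}
 \le\Bigl(\frac5{4t}\Bigr)^{N^2/5}.
\]
The same conclusions hold if the last diagonal entry is changed by at most a
fixed constant and $t$ is large enough in terms of that constant.
\end{lemma}
\textbf{Proof.}
This is (\ref{family}) with $p=1$, $k=\lfloor N/4\rfloor$, $m=N-1-2k$, and
\[
 \alpha=3t,\quad a=a'=5t,\quad \beta=4,\quad b=3,\quad c=2,\quad
 D=6t+6,\quad f=3t+5 .
\]
Here $z=5/(4t)$ and $\lambda_0=9(t^2-1)$. Condition (b) of Lemma \ref{key} is
the identity $D^2-bDf/c=\lambda_0$. Condition (c) says that
$(t+1)(3t+5)\ne t^2-1$.

Write $R_t=tP_1+P_0$. The matrix $P_1$ is a direct sum of $[3]$, copies of
$[5]$, and copies of $\left[\begin{smallmatrix}6&3\\0&5\end{smallmatrix}\right]$.
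The last block has singular values $(35\pm\sqrt{325})^{1/2}$, both in
$(4.1,7.3)$. The nonzero entries of $P_0$ form blocks $[-4]$ and
$\left[\begin{smallmatrix}3&2\\6&5\end{smallmatrix}\right]$ in disjoint rows
and columns, so $\|P_0\|<9\le0.1t$. Hence $\sigma_{\min}(T)\ge4t$,
$\sigma_1\le7.4t$ and $\sigma_N\ge2.9t$. Condition (a) holds with
$\Delta=7t^2$ and $K=8$, and Lemma \ref{key} gives the remaining claims.

A bounded change in $a'$ does not affect (b) or (c). It changes $\|P_0\|$ by a
bounded amount, so $\|P_0\|\le0.1t$ still holds for large $t$. \eop

\begin{lemma}\label{split}
There is an absolute integer constant $C_0\ge1$ such that, for $R_t$ of any
order $N\ge50$,
\[
 C_0(1+t+t^2)I-R_t^TR_t=\sum_{i=0}^2\sum_{j=1}^{4C_0}t^i\,Z_{ij}^TZ_{ij},
\]
where each $Z_{ij}$ is an $N\times N$ matrix with entries $0,\pm1$ and at most
one nonzero entry in each column.
\end{lemma}
\textbf{Proof.}
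Write $R_t^TR_t=A_0+tA_1+t^2A_2$. The $A_i$ are symmetric integer matrices
whose absolute row sums are bounded by an absolute integer constant $C_0$.
Each $C_0I-A_i$ is diagonally dominant, with diagonal entries in $[0,2C_0]$.
It is therefore a sum of matrices $ww^T$ with $w$ of the form $\e_r$ or
$\e_r\pm\e_{r'}$, repetitions allowed, in which each index occurs at most
$2C_0$ times. The support of each $w$ meets fewer than $4C_0$ of the others. A
greedy coloring splits these vectors into $4C_0$ classes, each with pairwise
disjoint supports. Take the vectors of the $j$th class as the rows of
$Z_{ij}$, and add zero rows as needed. \eop

\medskip
\noindent\textbf{Proof of Theorem \ref{entries}.}
The upper bound follows from Part 1 of Theorem \ref{main}, since
$\|R\|\le nH$.

For the lower bound, let $N$ be the largest power of $4$ with
$(12C_0+2)N\le n$, and let $\tau$ be the largest power of $4$ with
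$\tau\le NH^2$. Let $t$ be the least power of $4$ with $t^2\ge\gamma\tau$. The
number $\gamma\tau$ is at least a constant times $(nH)^{1/2}$. So if $C_1$ is
large and $c_1\le1/(64C_0)$, then $N\ge50$ and
\begin{equation}\label{tsize}
 t\ge90,\qquad \frac5{4t}\le(nH)^{-1/5},\qquad
 \gamma\tau\le t^2\le16\gamma\tau\le\frac{\tau}{4C_0}.
\end{equation}

For a power $x$ of $4$ with $1\le x\le\tau$, put $q=\min(x,N)$. Let $Y_x$ be
$\sqrt{x/q}$ times the direct sum of $N/q$ Hadamard matrices of order $q$. Then
$Y_x^TY_x=xI$, and the entries of $Y_x$ are integers of modulus at most $H$.
The same is true of the entries of $Y_xZ_{ij}$, each of whose columns is zero
or a signed column of $Y_x$. Stack $Y_\tau$ and the $12C_0$ matrices
$Y_{t^i}Z_{ij}$, and add zero rows, to form an $(n-N)\times N$ matrix $W$. By
Lemma \ref{split} and (\ref{tsize}),
\[
 W^TW=\nu I-R_t^TR_t,\qquad \nu=\tau+C_0(1+t+t^2),\qquad \nu+2\le2\tau .
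\]
Define
\[
 R=\begin{bmatrix}I&W\\0&I\end{bmatrix}.
\]

Let $\omega_1\ge\cdots\ge\omega_N>0$ be the singular values of $W$. By Lemma
\ref{lemRt}, $\omega_1^2-\omega_2^2\ge7t^2$. The right singular vector of $W$
for $\omega_1$ is that of $R_t$ for its smallest singular value. The singular
value decomposition of $W$ reduces $R$ to the direct sum of an identity matrix
and the blocks
$\left[\begin{smallmatrix}1&\omega_i\\0&1\end{smallmatrix}\right]$. The $i$th
block has singular values $\psi_i$ and $1/\psi_i$, where $\psi_i>1$ and
$\psi_i^2+\psi_i^{-2}=\omega_i^2+2$. Thus $\sigma_n=1/\psi_1$,
$\sigma_{n-1}=1/\psi_2$, and
\[
 G^2-1=\frac{\psi_1^2-\psi_2^2}{\psi_2^2}
 \ge\frac{\omega_1^2-\omega_2^2}{\nu+2}\ge\frac{7\gamma}2 ,
\]
which gives $G\ge1+\gamma$.

The singular vectors of the $2\times2$ blocks have no zero component. So
$v_{nn}$ is the entry $v_{NN}$ of Lemma \ref{lemRt} times a nonzero factor of
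modulus at most $1$. Hence $R$ is admissible, and
\[
 |u_{nn}|=\psi_1|v_{nn}|\le\sqrt{2\tau}\,(nH)^{-N^2/25}\le(nH)^{1-N^2/25}.
\]

Since $R^{(1)}\e_n=e^{(1)}\e_n$, we have
$(e^{(1)})^{-2}=\|R^{-1}\e_n\|^2=1+\|W\e_N\|^2$. Moreover
$\|W\e_N\|^2\ge\tau$, and $\|W\e_N\|^2\ge\nu-55t^2$ by Lemma \ref{lemRt}.
Therefore
\[
 \Bigl(\frac{e^{(1)}}{\sigma_n}\Bigr)^2\le\frac{\nu+2}{1+\|W\e_N\|^2}
 \le1+\frac{56t^2}{\tau}\le1+896\gamma .
\]
Lemma \ref{lemL} now gives $L(R)\ge(N^2/25-2)\ln(nH)/(448\gamma)$. As $N$ is
at least a constant times $n$, the lower bound follows after decreasing
$c_1$. \eop

\medskip
One may hope to obtain a better start by first computing a QR factorization
with column pivoting, as in Stewart's QLP decomposition \cite{Stew2,HuCh}.
This does not change the order of the worst case.

\begin{theorem}\label{pivot}
There are absolute constants $c_2,C_2>0$ such that, for all $n,H\ge C_2$, some
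admissible $R$ of order $n$ has $\|R\|\le H$, $\kappa\le3$, $G\ge1+c_2$, and
the following property. If $\hat R$ is the triangular factor in a QR
factorization of $R$ with column pivoting, with ties broken in any way, then
\[
 L(\hat R)=L(R)\ge c_2n^2\ln H .
\]
\end{theorem}
\textbf{Proof.}
Let $N=\lfloor n/(12C_0+1)\rfloor$. Let $t$ be the largest power of $4$ with
$6C_0t\le H$, and put $s=2C_0t$. Stack the integer matrices $t^{i/2}Z_{ij}$,
and add zero rows, to form an $(n-N)\times N$ matrix $W$. Then
$W^TW=C_0(1+t+t^2)I-R_t^TR_t$. The singular values $\omega_i$ of $W$ are at
most $s$, and again $\omega_1^2-\omega_2^2\ge7t^2$. Put
\[
 R'=\begin{bmatrix}2sI&W\\0&sI\end{bmatrix},\qquad R=R'-\e_n\e_n^T .
\]

The first $n-N$ columns of $R$ are orthogonal with norm $2s$, and the others
have norm at most $\sqrt2\,s$. Pivoting therefore selects these $n-N$ columns
first. The residuals of the remaining columns are then orthogonal, with norms
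$s,\ldots,s,s-1$. So the last column stays last, and $L(\hat R)=L(R)$ by the
Note after Lemma \ref{lemL}.

The matrix $R'$ reduces to the direct sum of $2sI$ and the blocks
$\left[\begin{smallmatrix}2s&\omega_i\\0&s\end{smallmatrix}\right]$. The $i$th
block has squared singular values $s^2x_i$ and $4s^2/x_i$, where
$x_i+4/x_i=5+\omega_i^2/s^2$ and $3/4\le x_i\le1$. On this interval the
derivative of $x+4/x$ lies between $-7$ and $0$, so $s^2(x_2-x_1)\ge t^2$.
Thus $R'$ has $\kappa\le8/3$ and $G^2\ge1+1/(4C_0^2)$. Since $\|R-R'\|=1$, for
large $t$ the matrix $R$ has $\|R\|\le3s\le H$, $s/2\le\sigma_n\le s$,
$\kappa\le3$, and $G\ge1+c_2$.

Let $\lambda=\sigma_n^2$. The matrix $R^TR-\lambda I$ is positive semidefinite
and singular. The Schur complement of its leading block $(4s^2-\lambda)I$ is a
multiple of the identity plus
\[
 \frac{\lambda}{4s^2-\lambda}\bigl(R_t^TR_t-\zeta\,\e_N\e_N^T\bigr),\qquad
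 \zeta=\frac{(2s-1)(4s^2-\lambda)}{\lambda}\le30s .
\]
Hence the last $N$ components of the last column of $V$ form an eigenvector,
of norm at most $1$, for the least eigenvalue of $R_t^TR_t-\zeta\e_N\e_N^T$.
This is the Gram matrix of $R_t$ with its last diagonal entry changed to
$(25t^2-\zeta)^{1/2}=5t-O(1)$. By Lemma \ref{lemRt},
$0<|v_{nn}|\le(5/(4t))^{N^2/5}$. So $R$ is admissible, and the last inequality
of Lemma \ref{lemL} completes the proof. \eop

\medskip
\noindent\textbf{Remark.}
Two comparisons show where the quadratic delay begins.

First, suppose that $\sigma_{\min}(S)>e^{(0)}$, as in \cite{MaSt}. Write the
last column of $U$ as $(y^T,u_{nn})^T$. The eigenvalue equation for $RR^T$,
partitioned as in (\ref{part}), gives
\[
 y^T(SS^T+hh^T-\sigma_n^2I)y=\bigl((e^{(0)})^2-\sigma_n^2\bigr)u_{nn}^2 .
\]
Hence $\|y\|\le|u_{nn}|$ and $u_{nn}^2\ge1/2$, as one also expects from the
$\tan2\theta$ theorem of Davis and Kahan \cite{DaKa}. Lemma \ref{lemL} then
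gives $L(R)\le2+\log_G3$, whatever the order and the entries of $R$.

Second, suppose that $R$ is admissible and bidiagonal. Then $R^TR$ is
tridiagonal, and the singular vector for $\sigma_n$ is supported on its last
unreduced block. Up to sign, the product of its first and last components in
that block is the product of the off-diagonal entries, divided by the product
of the distances from $\sigma_n^2$ to the other eigenvalues of the block
\cite[Chapter 7]{Parl}. So $|v_{nn}|\ge\|R\|^{-2(n-1)}$, and
$L(R)\le2+\log_G2+2(n-1)\log_G\|R\|$. The two superdiagonals in (\ref{Rt}) are
therefore the fewest possible.

\bigskip
\textbf{3. Conclusions}

Wu's hypothesis and that of Mathias and Stewart lead to the same limit, but
they allow very different numbers of steps. For a fixed gap, the latter
guarantees that the estimate singles out $\sigma_n$ within a bounded number of
steps. For integer matrices of norm at most $H$, the former guarantees this
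within $O(n^2\log H)$ steps, and for large $n$ and $H$ this order cannot be
lowered. It is attained by well conditioned matrices with two superdiagonals
and, for a small fixed gap, even after column pivoting.

These are statements about exact arithmetic, as are those of \cite{Wu}. The
examples depend on a cancellation that rounding errors can disturb, and we make
no claim about their behavior in floating point. Theorem \ref{main} places the
leading constant of the worst case between $1/2$ and $1$. We do not know its
exact value.

\end{document}
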